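# Spectra of Inductive Half Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Petri nets whose initial and final markings depend linearly on one parameter $n$, such as a number of processes. The *spectrum* of such a family is the set of all $n$ for which some inductive half space (IHS) separates the two markings. We ask which sets are spectra. The safe values of $n$ are known to form an ultimately periodic set, and trivial IHS only yield finite or cofinite sets.

We prove that the spectra are exactly the bounded Diophantine sets, those defined by a polynomial equation whose unknowns are polynomially bounded in $n$. As a consequence, there is a family that has a separating IHS exactly when $n$ is composite, and every such IHS reveals a factor of $n$. For one fixed net and markings given in binary, the existence of a separating IHS is NP-complete. It is undecidable whether a given family has a separating IHS for some, for all, or for almost all $n$. The results hold for reachability and for coverability.

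## 1 Introduction

An inductive invariant proves a system safe by enclosing its initial state in a set that no step can leave and that avoids the unsafe states. To search for invariants automatically, one fixes their shape. This loses proofs: a system may be safe although no invariant of the chosen shape shows it. To understand a class of invariants, we need to know on which safe systems it succeeds.

For Petri nets, a basic shape is a single linear inequality $k\cdot m\ge c$. Chini and Furbach [3] study the synthesis of such *inductive half spaces* (IHS). They distinguish *trivial* IHS, which are inductive by one of three linear criteria, from *non-trivial* ones, which are inductive only because markings are integral. Their synthesis procedure takes a net and one pair of markings.

A net often models a protocol for an arbitrary number $n$ of processes, and the markings then depend on $n$. Suppose we ask for an IHS for each $n$ in turn, allowing a different one each time. *For which $n$ does a separating IHS exist?* We call this set the *spectrum*, by analogy with the set of model sizes of a first-order sentence [9].

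One would expect a simple answer. The safe values of $n$ form an ultimately periodic set. Trivial IHS succeed either for finitely many $n$ or for almost all. We show that non-trivial IHS behave very differently: spectra are exactly the *bounded Diophantine sets*. Examples are the squares, the composite numbers, and some NP-complete sets. Our contributions are as follows.

- We show that every spectrum is bounded Diophantine. For a fixed number of places, polynomially bounded coefficients suffice. Moreover, inductivity has a certificate that consists of a fixed number of polynomially bounded integers per transition.
- We turn every bounded Diophantine set into a spectrum. This is the main step. The net preserves the number of tokens and is safe for every $n$. Its transitions force the coefficients of any separating IHS to encode a solution of a given polynomial equation.
- We derive consequences for synthesis. Already for a fixed net, finding an IHS can be as hard as factoring, and deciding its existence can be NP-complete. Whether IHS suffice for all instances of a family is undecidable.

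*Related Work.* Linear invariants of continuous nets were generated by Sankaranarayanan et al. [16]. Blondin and Esparza [2] construct more general separators in that setting. Triebel and Sürmeli [19] analyze inductive inequalities of discrete nets. Chini and Furbach [3] prove that checking a given half space is coNP-complete. They semi-decide the existence of a separating IHS and leave decidability open. Our bound on the coefficients decides each single instance, but here it serves as a tool. We are not aware of earlier work on how the existence of an IHS depends on a parameter.

Leroux [12] proves that Presburger-definable inductive invariants exist for all unreachable markings. For them, the spectrum is just the set of safe values. Its periodicity goes back to Hauschildt and Jantzen [7], and Horn and Sangnier [8] use it to decide the existence of cut-offs. Monniaux [15] recently showed that the existence of polyhedral invariants is undecidable for programs with linear arithmetic. There, the number of inequalities is unbounded. We have one inequality and a Petri net, and undecidability comes from the parameter.

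Diophantine definitions with bounded unknowns were studied by Adleman and Manders [1]. We bound the values of the unknowns polynomially, and not their lengths. This gives the bounded existential formulas considered by Wilmers [20]. Our upper bound adapts two ideas from integer programming: sign-preserving rounding, as in Frank and Tardos [5], and branching along flat directions, as in Lenstra [11] and Cook et al. [4]. The construction uses the classical aggregation of several equations into one [6].

*Outline.* Section 2 defines spectra and states the characterization. We prove the upper bound in Section 3 and give the construction in Section 4. Section 5 contains the algorithmic consequences. Three routine proofs are in the appendix.

## 2 Half Space Spectra

We recall the notions of [3] and add a parameter. We write $|x|$ for the sum of the entries of a non-negative vector $x$, and $e_i$ for the $i$-th unit vector.

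*Petri Nets.* A Petri net $N$ has places $1,\dots,p$ and finitely many transitions. A transition $t$ is given by vectors $t^-,t^+\in\mathbb N^p$, and we set $t^\Delta=t^+-t^-$. Markings are vectors in $\mathbb N^p$. For every $x\in\mathbb N^p$, firing $t$ leads from $x+t^-$ to $x+t^+$. A marking $m$ is *coverable* if some $m'\ge m$ is reachable. The net is *conservative* if $|t^-|=|t^+|$ for all $t$.

*Inductive Half Spaces.* A half space is a pair $(k,c)\in\mathbb Z^p\times\mathbb Z$. It contains the markings $m$ with $k\cdot m\ge c$. It is an IHS if, for each transition $t$, the system

$$x\ge0,\qquad k\cdot(x+t^-)\ge c,\qquad k\cdot(x+t^+)\le c-1 \tag{1}$$

has no integer solution. It *separates* $m_0$ from $m_f$ if $k\cdot m_0\ge c>k\cdot m_f$. The problem LSV(R) asks for a separating IHS. The problem LSV(C) asks for one that also excludes all markings above $m_f$. This amounts to the additional condition $k\le0$ [3, Theorem 4].

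We call a half space *trivial* if every transition $t$ satisfies one of the following conditions, each of which makes (1) infeasible:

- $k\cdot t^\Delta\ge0$,
- $k\ge0$ and $k\cdot t^+\ge c$,
- $k\le0$ and $k\cdot t^-<c$.

*Spectra.* A *family* $\mathcal F$ consists of a net and markings

$$m_0(n)=a_0+n\,b_0,\qquad m_f(n)=a_f+n\,b_f,\qquad a_0,b_0,a_f,b_f\in\mathbb N^p.$$

The net does not depend on $n$. We call the family *safe* if, for every $n$, the marking $m_f(n)$ is not coverable from $m_0(n)$.

**Definition 1.** The *spectrum* $\mathrm{Spec}_R(\mathcal F)$ is the set of all $n\in\mathbb N$ such that some IHS separates $m_0(n)$ from $m_f(n)$. The set $\mathrm{Spec}_C(\mathcal F)$ is defined in the same way with the condition $k\le0$.

*Example.* The running example of [3] has the transitions $(2,1)\to(1,2)$, $(1,2)\to(0,4)$, and $(1,0)\to(2,1)$. Let $m_0(n)=(n+3,1)$ and $m_f(n)=(0,n+4)$. Take $k=(n+4,n+3)$ and $c=(n+3)(n+4)+1$. This half space contains $m$ if and only if $|m|>n+4$, or $|m|=n+4$ and $m(1)\ge1$. The first transition keeps $|m|$ and leaves a token on place 1. The other two increase $|m|$. Hence the half space is inductive, and $\mathrm{Spec}_R=\mathbb N$.

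The following proposition collects the two reasons to expect simple spectra. Its first part is a reformulation of known results [7,8].

**Proposition 1.** *Let $\mathcal F$ be a family.*

1. *The set of $n$ such that $m_f(n)$ is unreachable from $m_0(n)$ is ultimately periodic.*
2. *The set of $n$ such that a trivial half space separates $m_0(n)$ from $m_f(n)$ is finite or cofinite.*

*Bounded Diophantine Sets.* A *bounded existential formula* is built from polynomial inequalities with integer coefficients by $\wedge$, $\vee$, and quantifiers "there is an integer $y$ with $-f\le y\le f$". Here, $f$ is an integer polynomial in the other variables. A set $S\subseteq\mathbb N$ is *bounded Diophantine* if such a formula defines it. We use the following standard normal form.

**Lemma 1.** *From a bounded existential formula for $S\subseteq\mathbb N$, one can compute an integer polynomial $D(n,y_1,\dots,y_r)$ with the following property for all $n\in\mathbb N$. If $n\in S$, then $D(n,y)=0$ has a solution in $\{0,\dots,n+1\}^r$. If $n\notin S$, it has no solution in $\mathbb N^r$.*

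We can now state the main result.

**Theorem 1.** *For $S\subseteq\mathbb N$, the following are equivalent.*

1. *$S$ is bounded Diophantine.*
2. *$S=\mathrm{Spec}_R(\mathcal F)$ for some family $\mathcal F$.*
3. *$S=\mathrm{Spec}_C(\mathcal F)$ for some family $\mathcal F$.*
4. *$S=\mathrm{Spec}_R(\mathcal F)=\mathrm{Spec}_C(\mathcal F)$ for some safe family $\mathcal F$ with a conservative net.*

*The family in (4) can be computed from a formula for $S$.*

Clearly, (4) implies (2) and (3). Section 3 shows that each of these implies (1), and Section 4 shows that (1) implies (4).

## 3 Bounding Half Spaces

Membership in a spectrum has the form "there is $(k,c)$ such that no $x$ solves (1)". To obtain a bounded existential formula, we have to bound the first quantifier and remove the second.

We use the following consequence of Cramer's rule [17, Chapter 10]. Consider a system of linear inequalities in $s$ unknowns whose entries are integers of absolute value at most $Q$. Each non-empty face of the polyhedron contains a rational point whose numerators and common denominator are at most $(sQ)^s$ in absolute value. If the polyhedron is a pointed cone, it is generated by integer vectors obeying the same bound. The number of inequalities does not matter.

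### 3.1 Small Coefficients

The difficulty is that the entries of an IHS may have very different orders of magnitude. We shrink the large ones while keeping their residues modulo a smaller one.

**Lemma 2.** *Let $\theta\in\mathbb R^s$, let $\omega>0$, and let $Q\ge1$ be an integer. There is a $\theta'\in\mathbb R^s$ with $\|\theta'\|_\infty\le s(Q+1)(sQ)^s\omega$ such that each linear form $f$ with integer coefficients in $[-Q,Q]$ satisfies one of the following:*

- *$f(\theta')=f(\theta)$, or*
- *both values have the same sign, $|f(\theta')|\ge Q\omega$, and $|f(\theta)|-|f(\theta')|\in\omega\mathbb N$.*

*Proof.* Consider the cone defined by the inequalities $f\ge0$ for all such forms with $f(\theta)\ge0$. It contains $\theta$, and it is pointed since it lies in an orthant. By Carathéodory's theorem, $\theta=\sum_l\mu_lv_l$ with at most $s$ summands, where $\mu_l\ge0$ and the $v_l$ are integer vectors of the cone with $\|v_l\|_\infty\le(sQ)^s$.

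From each $\mu_l\ge(Q+1)\omega$, subtract a multiple of $\omega$ so that the result lies in $[Q\omega,(Q+1)\omega)$. Let $\theta'$ be the new sum. It obeys the bound.

Given $f$, we may assume $f(\theta)\ge0$ by changing its sign. Then all $f(v_l)$ are natural numbers. If they vanish for all altered summands, the first case applies. Otherwise the second does. ∎

**Theorem 2.** *For every $p$ there is a computable exponent $\chi_p$ with the following property. Let $N$ have $p$ places, and let $M\ge2$ bound the entries of $m_0$, $m_f$, and all $t^-,t^+$. If some IHS separates $m_0$ from $m_f$, then so does one with $\|(k,c)\|_\infty\le M^{\chi_p}$. The same holds for IHS with $k\le0$.*

*Proof.* Call a number *small* if it is bounded by a power of $M$ whose exponent can be computed from $p$. Let $(k,c)$ be a separating IHS.

Assume first that $k$ has entries of both signs. Then $k\cdot t^\Delta\ge0$ for all $t$ [3, Theorem 3]. Indeed, the values $k\cdot x$ with $x\in\mathbb N^p$ then form the group $\gcd(k)\mathbb Z$, so $k\cdot t^\Delta<0$ would make (1) feasible. Hence the linear system consisting of all $k\cdot t^\Delta\ge0$, $k\cdot m_0\ge c$, and $k\cdot m_f\le c-1$ is feasible. We take a solution given by Cramer's rule and multiply it by its denominator. The result is a small separating IHS.

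If $k\ge0$, we reverse all transitions, swap $m_0$ and $m_f$, and pass to the complement $(-k,1-c)$. It remains to treat $k\le0$.

Places with $k(i)=0$ affect neither separation nor the feasibility of (1), so we delete them. We write the half space as $w\cdot m\le b$, where all $w_i>0$ and $b\ge0$. For now, we allow real coefficients. We call $(w,b)$ *good* if this set of markings is closed under firing, contains $m_0$, and excludes $m_f$.

*Step 1: There is a good pair with $b\le Rw_i$ for all $i$, where $R$ is small.* We start with $R=1$. Let $I=\{i\mid b\le Rw_i\}$, and suppose that $I$ misses some place. Choose $j\notin I$ of maximal weight $\omega=w_j$. Note that $w_i>\omega$ for $i\in I$.

Apply Lemma 2 to $\theta=(b,(w_i)_{i\in I})$ with $Q=R+pM$, and keep the weights outside $I$. This gives a pair $(w',b')$. The lemma, used for the forms $w_i$ and $Rw_i-b$, shows that $w_i'\ge\omega$ and $b'\le Rw_i'$ for all $i\in I$.

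We claim that $(w',b')$ is good. For an integer vector $v$, set

$$f_v(\theta)=\sum_{i\in I}v(i)w_i,\qquad \lambda(v)=\sum_{i\notin I}v(i)w_i.$$

If $\|v\|_\infty\le M$, then $|\lambda(v)|<Q\omega$. Let $m\in\{m_0,m_f\}$. The numbers $b-f_m(\theta)$ and $b'-f_m(\theta')$ are equal, or they have the same sign and absolute value at least $Q\omega$. So they compare to $\lambda(m)$ in the same way, and separation is preserved.

Suppose that a marking $m\ge t^-$ leaves the new half space by firing $t$. This means

$$0\le b'-w'\cdot m<w'\cdot t^\Delta.$$

Then $m(i)\le R$ for $i\in I$, so Lemma 2 applies to the form $b-f_m$. Its value at $\theta'$ is non-negative. Its value at $\theta$ is therefore larger by $z\omega$ for some $z\in\mathbb N$. Hence

$$b-w\cdot(m+ze_j)=b'-w'\cdot m.$$

Moreover, $w'\cdot t^\Delta>0$ gives $f_{t^\Delta}(\theta')>-Q\omega$. By Lemma 2, we get $f_{t^\Delta}(\theta)\ge f_{t^\Delta}(\theta')$ and thus $w\cdot t^\Delta\ge w'\cdot t^\Delta$. So $m+ze_j$ leaves the old half space by firing $t$. This contradiction proves the claim.

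We have $b'\le R'\omega$ for $R'=p(Q+1)(pQ)^p$. With $(w',b')$ and $R'$, the set $I$ therefore grows by at least $j$. The process ends after at most $p$ rounds, and $R$ stays small.

*Step 2: Small integer coefficients.* The set $Y$ of markings in the half space now lies in $\{0,\dots,R\}^p$. Consider the following system in the unknowns $(w,b)$:

$$w\ge0,\qquad w\cdot m\le b\ \ (m\in Y),\qquad w\cdot m\ge b+1\ \ (m\in\{0,\dots,R+1\}^p\setminus Y).$$

A multiple of our good pair solves it. Every solution defines the same set $Y$ of markings, since a marking outside the box lies above some $(R+1)e_i$. As before, Cramer's rule yields a small integer solution. ∎

### 3.2 Certifying Inductivity

We turn to the quantifier over $x$. We rely on Khinchine's flatness theorem [10]: for every $p$ there is a $\phi_p\in\mathbb N$ such that each convex body $K\subseteq\mathbb R^p$ without integer points admits a non-zero $u\in\mathbb Z^p$ with $\max_K u\cdot x-\min_K u\cdot x\le\phi_p$. The formula below guesses the branching tree of Lenstra's algorithm.

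**Lemma 3.** *For fixed $s$ and $p$, there is a bounded existential formula $\psi_p(A,b)$ in the entries of $A\in\mathbb Z^{s\times p}$ and $b\in\mathbb Z^s$ that holds if and only if $Ax\le b$ has no integer solution.*

*Proof.* For $p=0$, the formula states that some entry of $b$ is negative. For $p>0$, it states that either $Ax\le b$ has no real solution, or there are $U\in\mathbb Z^{p\times p}$ and $z\in\mathbb Z$ such that

- (a) $\det U=\pm1$,
- (b) every real solution of $AUy\le b$ satisfies $z\le y_1\le z+\phi_p+1$, and
- (c) for $j=0,\dots,\phi_p+1$, the formula $\psi_{p-1}$ holds for the system obtained from $AUy\le b$ by setting $y_1=z+j$.

By quantifier elimination over the reals [18], the two statements about real solutions are Boolean combinations of polynomial inequalities. The formula clearly implies that there is no integer solution. For the converse, we need $U$ and $z$ that are polynomially bounded in a bound $Q\ge1$ on the entries of $A$ and $b$.

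Let $K=\{x\mid Ax\le b\}$ be non-empty and free of integer points. The polyhedron $K'=\{x\mid Ax\le b+\frac12\mathbf 1\}$ has no integer points either, and it contains a cube of side length $1/(pQ)$. Apply the flatness theorem to the intersections of $K'$ with growing boxes. Because of the cube, each resulting direction satisfies $\|u\|_1\le pQ\phi_p$. So one direction $u$ occurs infinitely often, and $u\cdot x$ varies by at most $\phi_p$ on all of $K'$. We may assume $\gcd(u)=1$.

By combining the entries of $u$ one at a time with Bézout's identity, we find a unimodular $U$ with $u^\top U=e_1^\top$. It is a product of at most $p$ matrices with entries bounded by $\|u\|_\infty$. For $x=Uy$ we have $y_1=u\cdot x$. Finally, $z=\lfloor\min_K u\cdot x\rfloor$ is polynomially bounded by Cramer's rule. Then (a) and (b) hold, and (c) holds by induction. ∎

*Proof of (2)⇒(1) and (3)⇒(1) in Theorem 1.* The numbers in the $n$-th instance of a family are bounded by a linear function $M(n)\ge2$. By Theorem 2, $n\in\mathrm{Spec}_R(\mathcal F)$ if and only if there is a pair $(k,c)$ bounded by $M(n)^{\chi_p}$ such that $k\cdot m_0(n)\ge c>k\cdot m_f(n)$ and (1) is infeasible for each $t$. By Lemma 3, this is a bounded existential formula. For $\mathrm{Spec}_C(\mathcal F)$, we add $k\le0$. ∎

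## 4 Generating Spectra

We now force a half space to solve a polynomial equation. Together with Lemma 1, the following theorem gives the remaining implication (1)⇒(4).

**Theorem 3.** *From an integer polynomial $D(n,y_1,\dots,y_r)$, one can compute a safe family with a conservative net such that the following holds for all $n\in\mathbb N$.*

1. *If $D(n,y)=0$ has a solution in $\{0,\dots,n+1\}^r$, then an IHS with $k\le0$ separates $m_0(n)$ from $m_f(n)$.*
2. *Every IHS that separates $m_0(n)$ from $m_f(n)$ yields a solution in $\mathbb N^r$. For fixed $D$, the solution can be computed from the IHS in polynomial time.*

### 4.1 Counter Systems

It is convenient to work with control states and bounded counters. Fix a finite set $\Theta$ of *control variables*. A *state* is a vector $q\in\mathbb Z^\Theta$, which we write as a linear form in these variables. A *counter system* with $d$ counters is a finite set of *rules* $q\xrightarrow{z}q'$ with $z\in\mathbb Z^d$.

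Given a *capacity* $L\ge1$, a *configuration* is a pair $(q,x)$ with $x\in\{0,\dots,L\}^d$. The rule leads from $(q,x)$ to $(q',x+z)$ whenever the latter is a configuration. The initial configuration is $(0,0)$, and we fix a final configuration $(q_f,x_f)$.

Let $w\in\mathbb Q^d$, $\theta\in\mathbb Q^\Theta$, and $\beta\in\mathbb Q$. We say that $(q,x)$ is *inside* if

$$w\cdot x\le q\cdot\theta+\beta,$$

and *outside* otherwise. The triple $(w,\theta,\beta)$ is a *separator* if the initial configuration is inside, the final one is outside, and no rule leads from inside to outside. So $\theta$ assigns values to the control variables, and each state evaluates to its own threshold.

To obtain a net, let $\gamma\ge1$ bound the absolute values of the entries of $q_f$ and of all states in the rules. We encode $(q,x)$ as the marking

$$(\gamma\mathbf 1+q,\ \gamma\mathbf 1-q,\ x,\ L\mathbf 1-x).$$

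Let $z^+$ and $z^-$ be the positive and negative parts of $z$. The rule $q\xrightarrow{z}q'$ becomes the transition with

$$t^-=(\gamma\mathbf 1+q,\ \gamma\mathbf 1-q,\ z^-,\ z^+),\qquad t^+=(\gamma\mathbf 1+q',\ \gamma\mathbf 1-q',\ z^+,\ z^-).$$

The net is conservative and does not depend on $L$. On encodings, its transitions act exactly like the rules. Let $m_0$ and $m_f$ encode the initial and the final configuration.

**Lemma 4.** *Every IHS that separates $m_0$ from $m_f$ restricts to a separator. Conversely, if there is a separator, then an IHS with $k\le0$ separates $m_0$ from $m_f$.*

The converse needs an argument because an IHS must also be inductive on markings that encode nothing. We achieve this by subtracting a large multiple of a suitable place invariant. The details are in the appendix.

### 4.2 Construction

The idea is as follows. Call $|x|$ the *level* of $x$. We force all weights $w_i$ to be almost equal. The values $w\cdot x$ then form narrow clusters, one for each level. Further rules force certain thresholds to lie shortly above a cluster, so that each of them encodes an integer.

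To multiply, we use the vectors that fill the counters from left to right:

$$s(i,j)=L(e_1+\dots+e_{i-1})+j\,e_i\qquad(1\le i\le d,\ 0\le j\le L).$$

The value $w\cdot s(i,j)$ contains the product $j\,w_i$. We choose $x_f$ to be the average of one such vector per threshold. Keeping the final configuration outside then presses all thresholds against these values at once. This makes the products available as differences of control variables.

*Terms and Words.* Let $h\ge1$ bound the degree of $D$. We use a symbol $\mathsf L$ for the capacity. The set $\mathcal A$ of *terms* consists of the $2r+4$ formal expressions

$$0,\ 1,\ y_1,\dots,y_r,\qquad \mathsf L,\ \mathsf L-1,\ \mathsf L-y_1,\dots,\mathsf L-y_r.$$

They come in complementary pairs $a$ and $\bar a=\mathsf L-a$. An *assignment* is a map $\nu:\mathcal A\to\mathbb N$ with $\nu(0)=0$, $\nu(1)=1$, and $\nu(a)+\nu(\bar a)=L$ for all $a$.

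A *word* is a sequence of length at most $2h$ over $\{\mathsf L,y_1,\dots,y_r\}$. We read it as a monomial and extend $\nu$ multiplicatively. Let $\varepsilon$ be the empty word and $\rho=\mathsf L^h$. Choose an even $d$ that exceeds the number of words, and give each word $\sigma$ its own index $i(\sigma)\in\{1,\dots,d-1\}$.

*Counters.* For the parameter $n$, we set

$$L=2d(n+1),\qquad x_f(i)=(2d-2i+1)(n+1).$$

Then $|x_f|=dL/2$, and the encodings $m_0(n)$ and $m_f(n)$ form a family. Let $g=d\,|\mathcal A|$. Every assignment satisfies

$$\sum_{a\in\mathcal A}\sum_{i=1}^d s(i,\nu(a))=g\,x_f. \tag{2}$$

Indeed, the $j$-th entry on the left is $|\mathcal A|\,((d-j)L+L/2)$.

Next, we rewrite $D$ in terms of the capacity:

$$E(\mathsf L,y)=(2d)^h\,D\!\left(\tfrac{\mathsf L}{2d}-1,\ y\right)=\sum_\sigma\alpha_\sigma\,\sigma.$$

The sum ranges over words of length at most $h$, and the $\alpha_\sigma$ are integers. We write $E(\nu)=\sum_\sigma\alpha_\sigma\nu(\sigma)$. This value is zero if and only if $D(n,\nu(y_1),\dots,\nu(y_r))=0$. We fix the constants

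$$\alpha=1+\sum_\sigma|\alpha_\sigma|,\qquad C=2g+3,\qquad\kappa=2C(\alpha+1).$$

None of them depends on $n$.

*Rules.* The control variables are $\eta,H,V,Z,F$ and the $g$ variables $B_{a,i}$ with $a\in\mathcal A$ and $1\le i\le d$. Intuitively, $\eta$ is the precision, $H$ the width of a cluster, $V$ the weight of one token, and $Z$ the weight of $L$ tokens. The final state is $q_f=F$.

To make a state $q$ *free*, we add all loops $q\xrightarrow{\pm e_i}q$. To make it *mixing*, we add all loops $q\xrightarrow{e_i-e_j}q$. The rules are as follows.

- **(R1)** The state $-\eta$ is free, and $-\eta\xrightarrow{0}F$.
- **(R2)** For all $i$, we have $0\xrightarrow{e_i}V$ and $V-H\xrightarrow{-e_i}-\eta$.
- **(R3)** The state $dZ$ is free, and $0\xrightarrow{0}dZ$. The state $\frac d2Z-H$ is mixing, and $\frac d2Z-H\xrightarrow{0}F$.
- **(R4)** Each $B=B_{a,i}$ is mixing. We have $0\xrightarrow{0}B$, and $B-H\xrightarrow{e_j}B$ for all $j$.

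*Assertions.* To *assert* $q\ge q'$ means to add the rule $0\xrightarrow{0}q-q'$. An equation or a bound on an absolute value stands for two assertions. For a term $a$ and a word $\sigma$ with $i=i(\sigma)$, define the linear form

$$\Delta_{a,\sigma}=(B_{a,i}-B_{0,i})-(B_{a,i+1}-B_{0,i+1}).$$

It will represent the product $\nu(a)(w_i-w_{i+1})$. We assert the following, for all admissible indices.

- **(A1)** $H\ge2\eta$, $\ V\ge20H$, and $B_{a,i}\le dZ$.
- **(A2)** The forms $B_{0,1}$, $\ B_{1,1}-V$, $\ B_{a,1}+B_{\bar a,1}-Z$, and $B_{a,i+1}-B_{a,i}-Z$ have absolute value at most $2H$.
- **(A3)** $\sum_{a,i}B_{a,i}\le g(F+\eta)$.
- **(A4)** $\Delta_{1,\varepsilon}=\kappa\eta$, and $\Delta_{1,a\sigma}=\Delta_{a,\sigma}$ for each word $a\sigma$ with first letter $a$.
- **(A5)** $\sum_\sigma\alpha_\sigma\Delta_{1,\sigma\rho}=0$.

This completes the system. No rule enters the set of states $\{F,\ -\eta,\ V-H,\ \frac d2Z-H\}$ from a state outside this set. So $m_f(n)$ is unreachable. Since the net is conservative and $|m_f(n)|=|m_0(n)|$, it is not coverable either. Hence the family is safe.

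### 4.3 Correctness

From now on, we identify control variables and states with their values under $\theta$. We first build a separator from a solution.

**Lemma 5.** *If an assignment $\nu$ satisfies $E(\nu)=0$, then there is a separator.*

*Proof.* For $1\le i<d$, let $\delta_i=\kappa\,\nu(\sigma)$ if $i=i(\sigma)$, and let $\delta_i=0$ if $i$ is not the index of a word. Set

$$\beta=0,\qquad\eta=1,\qquad H=2+dL\sum_i\delta_i,\qquad V=20H,\qquad Z=LV,$$

$$w_1=V,\qquad w_{i+1}=w_i-\delta_i,\qquad B_{a,i}=w\cdot s(i,\nu(a)),\qquad F=w\cdot x_f-1.$$

The weights are positive and non-increasing. So $s(i,j)$ has the largest value in its level. Every $x\in\{0,\dots,L\}^d$ satisfies

$$|x|\,V-H+2\ \le\ w\cdot x\ \le\ |x|\,V. \tag{3}$$

We check the rules. In state $-\eta$ nothing is inside, which settles (R1). In states $0$ and $V-H$, only $x=0$ is inside. Together with $w_i\le V$, this settles (R2).

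In state $dZ$, everything is inside. The state $\frac d2Z-H$ has the value $|x_f|V-H$. By (3), exactly the levels below $|x_f|$ are inside there, and the value is at most $F$. This settles (R3).

Let $B=B_{a,i}$ and $\ell=(i-1)L+\nu(a)$. In state $B$, exactly the levels up to $\ell$ are inside. In state $B-H$, whose value is at most $\ell V-H$, only vectors of level below $\ell$ are inside. This settles (R4).

Since only $x=0$ is inside in state $0$, it remains to see that the asserted inequalities are true. Both (A1) and (A2) follow from the definitions and (3). By (2), assertion (A3) holds with equality. Finally, $\Delta_{a,\sigma}=\kappa\,\nu(a)\nu(\sigma)$. This gives (A4), and the sum in (A5) equals $\kappa L^hE(\nu)=0$. ∎

For the converse, fix an arbitrary separator. Since $(0,0)$ is inside, we have $\beta\ge0$. By (R1), every configuration with state $-\eta$ leads to the final one and is therefore outside. For $x=0$, this gives $\beta<\eta$. We scale the separator so that

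$$\eta=1,\qquad0\le\beta<1.$$

An assertion $q\ge q'$ puts $(q-q',0)$ inside. So it yields $q>q'-1$: *each assertion holds up to an error below $1$.* In particular, (A1) gives $H>1$ and $V>19H$.

Let $W=(w_1+\dots+w_d)/d$. The next lemma reads integers off the thresholds.

**Lemma 6.** *There is an assignment $\nu$ such that $(B_{a,i},s(i,\nu(a)))$ is inside for all $a$ and $i$. The value $\nu(a)$ is the integer nearest to $B_{a,1}/W$.*

*Proof.* We use two facts about levels. By symmetry, the mean of $w\cdot x$ over level $\ell$ is $\ell W$. Moreover, the moves $e_i-e_j$ connect each level. So in a mixing state, a level is entirely inside or entirely outside.

By (R2), the configuration $(V,e_i)$ is inside and $(V-H,e_i)$ is outside. Averaging over $i$ gives

$$|W-V|\le H,\qquad W>18H. \tag{4}$$

By (R3), level $dL$ is inside in state $dZ$, and level $dL/2$ is outside in state $\frac d2Z-H$. Hence $dZ-2H<dLW<dZ+1$. Since $d\ge2$, we get

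$$|LW-Z|\le H. \tag{5}$$

Fix $B=B_{a,i}$. Let $\ell=\ell_{a,i}$ be the least level that is entirely outside in state $B-H$. If there is none, let $\ell=dL$.

We claim that level $\ell$ is inside in state $B$. For $\ell=0$, this follows from the rule $0\xrightarrow{0}B$. Otherwise, some vector of level $\ell-1<dL$ is inside in state $B-H$. One of its counters is not full, so (R4) leads to level $\ell$ in the mixing state $B$. The claim follows, and it yields $\ell W<B+1$.

If level $\ell$ is entirely outside in state $B-H$, then $\ell W>B-H$. If not, then $\ell=dL$, and (A1) gives $\ell W>dZ-2H>B-3H$. In both cases,

$$|B_{a,i}-\ell_{a,i}W|\le3H. \tag{6}$$

Each form in (A2) has absolute value below $3H$. We replace $V$, $Z$, and $B_{a,i}$ in it by $W$, $LW$, and $\ell_{a,i}W$. By (4), (5), and (6), this changes the value by at most $7H$. The result is an integer multiple of $W$ of absolute value below $10H<W$, so it is zero. We obtain

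$$\ell_{0,1}=0,\qquad\ell_{1,1}=1,\qquad\ell_{a,1}+\ell_{\bar a,1}=L,\qquad\ell_{a,i+1}=\ell_{a,i}+L.$$

Thus $\nu(a)=\ell_{a,1}$ is an assignment, and $s(i,\nu(a))$ has level $\ell_{a,i}$. The last statement follows from (4) and (6). ∎

So far, the thresholds are known only up to a multiple of $H$. The final configuration reduces this error to a constant.

**Lemma 7.** *The assignment from Lemma 6 satisfies $E(\nu)=0$.*

*Proof.* By Lemma 6, the slacks

$$\xi_{a,i}=B_{a,i}+\beta-w\cdot s(i,\nu(a))$$

are non-negative. The final configuration is outside, so $w\cdot x_f>F+\beta$. With (2) and (A3), we get

$$\sum_{a,i}\xi_{a,i}\ <\ g(F+1)+1+g\beta-g(F+\beta)\ =\ g+1.$$

For a word $\sigma$ with $i=i(\sigma)$, let $\delta_\sigma=w_i-w_{i+1}$. Then

$$|\Delta_{a,\sigma}-\nu(a)\delta_\sigma|=|\xi_{a,i}-\xi_{0,i}-\xi_{a,i+1}+\xi_{0,i+1}|\le g+1.$$

Since $C=2(g+1)+1$, assertions (A4) and (A5) give

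$$\delta_\varepsilon\ge\kappa-C,\qquad|\delta_{a\sigma}-\nu(a)\delta_\sigma|\le C,\qquad\Big|\sum_\sigma\alpha_\sigma\delta_{\sigma\rho}\Big|\le C\alpha. \tag{7}$$

We first show that $\delta_\rho$ is large. Since $L\ge2$, the second inequality implies $\delta_{\mathsf L\sigma}-C\ge L(\delta_\sigma-C)$. Applying this $h$ times yields

$$\delta_\rho>L^h(\kappa-2C)=2C\alpha L^h. \tag{8}$$

We now use $\delta_\rho$ as a unit. Let $\sigma$ have length $j\le h$. Since $\nu(a)\le L$ for all terms, induction on $j$ with (7) gives

$$|\delta_{\sigma\rho}-\nu(\sigma)\delta_\rho|\le C(1+L+\dots+L^{j-1})\le CL^h.$$

We combine this with the last inequality in (7) and with (8):

$$|E(\nu)|\,\delta_\rho\ \le\ C\alpha+C\alpha L^h\ <\ \delta_\rho.$$

Since $E(\nu)$ is an integer, it is zero. ∎

*Proof of Theorem 3.* We have seen that the family is safe and that its net is conservative. A solution in $\{0,\dots,n+1\}^r$ defines an assignment with $E(\nu)=0$, since $n+1\le L$. Lemmas 5 and 4 then give the IHS. Conversely, a separating IHS restricts to a separator by Lemma 4. By Lemmas 6 and 7, rounding the quotients $B_{y_j,1}/W$ gives a solution. These quotients are ratios of fixed linear forms in $k$, so they can be computed in polynomial time. ∎

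This completes the proof of Theorem 1.

## 5 Complexity

We apply the characterization to synthesis. All numbers are given in binary. The first consequence is that a synthesizer for one particular net can factor integers.

**Corollary 1.** *There is a safe family with a conservative net whose two spectra are the set of composite numbers. From any IHS that separates $m_0(n)$ from $m_f(n)$, a non-trivial factor of $n$ can be computed in polynomial time.*

*Proof.* Apply Theorem 3 to $D=(y_1+2)(y_2+2)-n$. ∎

For the next two results, let $\pi:\mathbb N^r\to\mathbb N$ be the iterated Cantor pairing. It is a bijection, it is a polynomial with rational coefficients, and it satisfies $y_i\le\pi(y)$ for all $i$. So it can be decoded within a bounded existential formula.

**Theorem 4.** *For every fixed number of places, LSV(R) and LSV(C) are in NP. There is a fixed conservative net for which both problems are NP-complete when the input consists only of the two markings.*

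*Proof.* For membership, we guess a half space within the bound of Theorem 2. We test each system (1) with Lenstra's algorithm, which decides integer feasibility in polynomial time when the dimension is fixed [11].

For hardness, we use a theorem of Manders and Adleman [13]: given $a,b,c\in\mathbb N$, it is NP-complete to decide whether $ax^2+by=c$ has a solution in natural numbers. If there is a solution, there is one with $x,y\le c$. So the codes $\pi(a,b,c)$ of the solvable equations form a bounded Diophantine set. Take its family from Theorem 1. The reduction maps $(a,b,c)$ to the markings $m_0(n)$ and $m_f(n)$ for $n=\pi(a,b,c)$. ∎

Finally, we consider all instances of a family at once. For reachability itself, it is decidable whether almost all instances are positive [8]. For the existence of an IHS, it is not.

**Theorem 5.** *Given a safe family with a conservative net, it is undecidable whether its spectrum is non-empty, whether it is cofinite, and whether it equals $\mathbb N$. This holds for $\mathrm{Spec}_R$ and for $\mathrm{Spec}_C$.*

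*Proof.* It is undecidable whether a given integer polynomial $G$ has a zero in $\mathbb N^r$ [14]. Consider the bounded Diophantine sets

$$S_1=\{n\mid G(y)=0\text{ for some }y\in\{0,\dots,n\}^r\},\qquad S_2=\{\pi(y)\mid G(y)\ne0\}.$$

If $G$ has no zero, then $S_1=\emptyset$ and $S_2=\mathbb N$. Otherwise, $S_1$ is cofinite and $S_2\ne\mathbb N$. By Theorem 1, we can compute families with these spectra. ∎

## 6 Conclusion and Outlook

We asked for which parameter values a Petri net has a separating inductive half space, and found that the possible answers are exactly the bounded Diophantine sets. Neither safety itself nor trivial half spaces show this behavior. It is due to the non-trivial half spaces, whose position between integer points can encode multiplication.

By Theorem 1, spectra are closed under union and intersection. Closure under complement would imply NP = coNP, since all spectra are in NP and one is NP-complete. Two questions remain. Our upper bound works unchanged for several parameters, but the construction reads only one, and we do not know which subsets of $\mathbb N^2$ occur. Also, our nets are large, and we do not know how few places suffice for a spectrum that is not ultimately periodic.

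## Appendix

### A Proofs for Section 2

*Proof of Proposition 1.* For the first part, we use the following result [8, Proposition 6]. For a net with an initial marking and a place $o$, the set of $n$ such that $n\,e_o$ is reachable is ultimately periodic.

We add two places $o'$ and $o$ to the net of the family, together with a control token that passes through three phases. The original places start with $a_0$. In the first phase, a loop adds $b_0$ and one token on $o'$. The second phase runs the original net. In the third phase, a loop removes $b_f$ and moves one token from $o'$ to $o$. A last transition removes $a_f$ and the control token. Then $n\,e_o$ is reachable if and only if $m_f(n)$ is reachable from $m_0(n)$. Ultimately periodic sets are closed under complement.

For the second part, note that being trivial and separating is a Boolean combination of homogeneous linear inequalities in $(k,c)$. Their coefficients are affine in $n$. For $n\in\mathbb N$, there is an integer solution if and only if there is a real one. By quantifier elimination [18], the real numbers $n$ that admit a real solution form a finite union of intervals. Its intersection with $\mathbb N$ is finite or cofinite. ∎

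*Proof of Lemma 1.* We rename the quantified variables apart and move the quantifiers to the front, leaving each bound behind as a conjunct. We write each integer unknown as a difference of two natural numbers, and turn each inequality into an equation with a slack variable. Finally, we express conjunctions by sums of squares and disjunctions by products.

The resulting equation is solvable in natural numbers if and only if $n\in S$. If it is solvable, we can set the unknowns of unused disjuncts to zero. All other unknowns can be chosen below a composition of finitely many fixed polynomials. So there is a solution with all entries below $(n+2)^j$, for a computable $j$. We replace each unknown by $\sum_{i<j}z_i(n+2)^i$ with fresh unknowns $z_i$. This does not change solvability in natural numbers, and the digits in base $n+2$ lie in $\{0,\dots,n+1\}$. ∎

### B Proof for Section 4

*Proof of Lemma 4.* The encoding is affine in $(q,x)$. So $k\cdot m\ge c$ restricts to an inequality of the form $w\cdot x\le q\cdot\theta+\beta$, and a separating IHS restricts to a separator.

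Conversely, take a separator and clear its denominators. Since $q$ and $x$ are affine functions of the encoding, we obtain a half space $(k,c)$ that separates $m_0$ from $m_f$ and is inductive on the set $X$ of all encodings with $\|q\|_\infty\le\gamma$ and capacity $L$.

The places come in $s=|\Theta|+d$ complementary pairs. Let $\tau_i(m)$ be the number of tokens on the $i$-th pair. Transitions preserve each $\tau_i$, and $X$ consists of the markings that agree with $m_0$ on all of them. Choose an integer $J>2|m_0|$ and define the vector $u$ by

$$u\cdot m=\sum_{i=1}^s(J^s+J^{i-1})\,\tau_i(m).$$

Then $u\ge\mathbf 1$ and $u\cdot t^\Delta=0$ for all $t$. Let $U=u\cdot m_0$.

If a marking satisfies $u\cdot m=U$, then $J^s|m|\le U\le2J^s|m_0|$, so $|m|<J$. Hence the $\tau_i(m)$ are the $s$ lowest digits of $U$ in base $J$, and so are the $\tau_i(m_0)$. This shows that $X=\{m\in\mathbb N^p\mid u\cdot m=U\}$.

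Choose an integer $K>\|k\|_\infty(U+1)+|c|$ and consider the half space $(k-Ku,\ c-KU)$. It contains $m$ if and only if

$$k\cdot m-c\ \ge\ K(u\cdot m-U).$$

On $X$, it agrees with $(k,c)$. A marking $m\notin X$ satisfies $|m|\le u\cdot m\le(U+1)\,|u\cdot m-U|$, and therefore $|k\cdot m-c|<K\,|u\cdot m-U|$. So it lies in the half space if and only if $u\cdot m<U$. Transitions preserve this condition. Hence the half space is a separating IHS, and $k-Ku\le0$. ∎
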